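# Subsampling high-dimensional data matrices without a representative subpopulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a random $m\times q$ subarray of an $n\times p$ data matrix can be if it is to stand in for the whole matrix when $p/n\to c\in(0,\infty)$. We assume no model and no representative choice of coordinates, only a bound on the norm of the sample covariance matrix. We consider all statistics that first-order algorithms with bounded iterates approximate in a bounded number of steps. They include the spectral distribution, and the coefficient distribution, training error and test error of penalized regression with a Lipschitz loss and bounded coefficients. For $q=\lfloor mp/n\rfloor$, all of them can be estimated uniformly consistently if and only if $n/m$ grows more slowly than every iterated logarithm. Thus $m=n/\log^*n$ suffices, whereas $m=n/\log\log\log n$ fails even for the value of a least absolute deviations fit. As an application, the coordinate-averaged sampling distribution and the learning curve of penalized M-estimators are shown to be estimable without a model. The proofs use martingales of ever sparser estimators and an iterated secret sharing scheme.

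## 1. Introduction

Let $Y_1,\dots,Y_n\in\mathbb R^p$ be the rows of a data matrix $Y$, and let
$$\widehat\Sigma_n=\frac1n\sum_{i=1}^nY_iY_i^\top .$$
When $p$ is proportional to $n$, the classical bootstrap misrepresents both the eigenvalues of $\widehat\Sigma_n$ and regression estimators computed from $Y$ (El Karoui and Purdom, 2016, 2018). Keeping only $m$ observations changes the ratio of dimension to sample size. Dette and Rohde (2024) restore this ratio by also keeping only $q=\lfloor mp/n\rfloor$ coordinates. We call such an $m\times q$ array a *miniature*.

For linear transforms of independent variables, they prove that a miniature with $m\to\infty$ and $m=o(n)$ reproduces the spectral distribution of $\widehat\Sigma_n$. The selected coordinates must, however, have approximately the population spectrum of the full vector. This Representative Subpopulation Condition encodes prior knowledge. For uniformly drawn coordinates it fails already when the variables are correlated in pairs, since almost every pair is broken up.

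We ask what a miniature reveals when there is no such knowledge, no stochastic model, and no restriction to spectral statistics. The answer is given for the class of *stable statistics*, which contains the output of standard convex fitting procedures. If $\|\widehat\Sigma_n\|$ is bounded, all stable statistics of the full data can be recovered from a uniformly drawn miniature if and only if
$$n/m=o\big(\log^{(k)}n\big)\quad\text{for every }k\in\mathbb N, \tag{1.1}$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm. A vanishing random fraction of the rows and columns therefore always contains the information, although the statistic evaluated on the miniature is in general inconsistent. Any substantial further compression requires structural assumptions.

Earlier recovery results on this scale are mainly about linear algebra. Chatterjee and Ledoux (2009) show that the spectrum of a random submatrix concentrates. Ameli et al. (2025, 2026) extrapolate it by means of free probability. Kong and Valiant (2017, 2018) and Khetan and Oh (2017) estimate spectra and the accuracy of the best linear predictor from unbiased estimates of polynomials. Aaronson and Ambainis (2018) and Bravyi et al. (2021) evaluate products of bounded matrices from few coordinates.

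Nonlinear sampling theorems exist for dense optimization problems (Alon et al., 2003; Hayashi and Yoshida, 2016). They normalize $Y$ by $n$ instead of $\sqrt n$, and on that scale every matrix considered here is asymptotically zero. On the scale $\sqrt n$, nonlinear estimators have been described under models for the design, typically Gaussian ones (Bayati and Montanari, 2012; Bellec, 2022). For urns of discrete types, extrapolation is limited by a single logarithm (Jana, Polyanskiy and Wu, 2020). To our knowledge, neither direction of (1.1) was known, and sufficiency is new even for $m=n/2$.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\circ$ for the coordinatewise product. For $x\in\mathbb R^d$, put $\|x\|_{\rm av}=\|x\|/\sqrt d$. The map $\operatorname{clip}_R$ projects each coordinate onto $[-R,R]$. The $k$-fold iterate of $\exp$ is $\exp^{(k)}$, and $\log^*n$ is the least $k$ with $\log^{(k)}n\le1$.

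A *data set* consists of a matrix $Y$ and a mark $\xi_i$, in a measurable space $\Xi$, for each of its $N=n+p$ rows and columns. The mark records the ratio $p/n$ and whether $i$ is a row or a column. It may also contain a response $y_i$, a group label or a starting value. A miniature consists of the entries in $m$ rows and $q$ columns, together with the marks of these rows and columns. Unless stated otherwise, both sets are drawn uniformly without replacement.

*Assumptions.* Except in Section 5, the data are deterministic. We assume:

- **(A1)** $\|\widehat\Sigma_n\|\le1$.
- **(A2)** $p/n\to c\in(0,\infty)$.

Any other constant in (A1) is handled by rescaling. Suprema over data sets refer to all data sets satisfying (A1), and (A2) is in force throughout. Put
$$G=n^{-1/2}Y,\qquad A=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},$$
so that (A1) reads $\|A\|\le1$.

## 3. Stable statistics

Many procedures alternate between multiplication by the data matrix and coordinatewise operations. The following is a bounded version of the general first-order methods of Celentano, Montanari and Wu (2020).

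**Definition 3.1.** A *program* of depth $D$ consists of measurable functions $f_t:\Xi\times\mathbb R^t\to\mathbb R$, $0\le t\le D$. They are bounded, and Lipschitz in the real arguments uniformly in the mark. The program computes
$$x_i^t=f_t(\xi_i,z_i^1,\dots,z_i^t),\qquad z^{t+1}=Ax^t, \tag{3.1}$$
and outputs $N^{-1}\sum_ix_i^D$.

A sequence of statistics $T_n$ is *stable* if, for every $\varepsilon>0$, there is a program whose output $T_n'$ satisfies $\sup\mathbb E|T_n-T_n'|\le\varepsilon$ for all large $n$. Here the marks may be supplemented by independent random signs, to which the expectation refers.

**Example 3.2 (Spectral distribution).** For continuous $f$, the statistic $p^{-1}\operatorname{tr}f(\widehat\Sigma_n)$ is stable. It suffices to consider $f(x)=x^k$.

Let $s$ have random signs on the columns and zeros on the rows. Then $p^{-1}s^\top A^{2k}s$ has mean $p^{-1}\operatorname{tr}\widehat\Sigma_n^k$ and variance at most $2/p$. Every coordinate of $A^ts$ has fourth moment at most $3$, so
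$$\mathbb E\|A^ts-\operatorname{clip}_R(A^ts)\|_{\rm av}^2\le3/R^2 .$$
Clipping after each multiplication therefore gives a program and adds an error $O(k/R)$.

**Example 3.3 (Penalized regression).** Let the loss $\ell(\xi,\cdot)$ be convex and $\Lambda$-Lipschitz, with $|\ell(\xi,0)|\le\Lambda$. Let $\operatorname{pen}$ be convex and continuous on $[-R,R]$. Consider
$$F(\beta)=\frac1n\Big\{\sum_{i=1}^n\ell\big(\xi_i,(G\beta)_i\big)+\sum_{j=1}^p\operatorname{pen}(\beta_j)\Big\},\qquad\beta\in[-R,R]^p. \tag{3.2}$$
This covers the quantile, Huber, logistic and hinge losses with lasso, ridge or elastic net penalties.

Let $\ell_\tau$ be the Moreau envelope of $\ell$ with parameter $\tau$. It satisfies $0\le\ell-\ell_\tau\le\tau\Lambda^2/2$, and $\ell_\tau'$ is bounded by $\Lambda$ and $1/\tau$-Lipschitz. The proximal gradient iteration
$$\beta^0=0,\qquad\beta^{t+1}=\operatorname{prox}_{\tau\operatorname{pen}}\big(\beta^t-\tau G^\top\ell_\tau'(\xi,G\beta^t)\big),$$
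with the proximal map taken over $[-R,R]$, has the form (3.1). Its standard convergence bound (Beck and Teboulle, 2009, Theorem 3.1) gives
$$F(\beta^t)-\min F\le\frac{R^2p}{2\tau tn}+\frac{\tau\Lambda^2}2 .$$
In evaluating $F(\beta^t)$, clipping $G\beta^t$ at height $R'$ costs $O(1/R')$, and $\operatorname{pen}$ is a uniform limit of Lipschitz functions. Hence $\min F$ is stable. In particular, so is
$$Q_n=\min_{\beta\in[-1,1]^p}\frac1n\sum_{i=1}^n\big|y_i-n^{-1/2}Y_i^\top\beta\big|,\qquad|y_i|\le1. \tag{3.3}$$

If $\operatorname{pen}$ is $\lambda$-strongly convex, the minimizer $\hat\beta$ satisfies
$$\|\beta^t-\hat\beta\|^2\le\frac{2n}\lambda\big(F(\beta^t)-\min F\big).$$
Averages of bounded Lipschitz functions of the coefficients $\hat\beta_j$, or of the pairs $(y_i,(G\hat\beta)_i)$, are then stable. Rows can be held out by giving them zero loss, and several fits can be run in one program. Thus test errors and joint empirical distributions of several fits are stable too.

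Some restriction on the coefficients is unavoidable when columns are sampled. A single column with a coefficient of order $\sqrt n$ can determine the fit, and a miniature will usually miss it.

**Example 3.4 (Nonconvex iterations).** Definition 3.1 does not require convexity. Any fixed number of clipped and soft-thresholded power iterations is a program. So is approximate message passing with given coefficients and bounded Lipschitz denoisers.

## 4. Probabilistic properties of random miniatures

### 4.1. Recovery

**Theorem 4.1 (Recovery of stable statistics).** *Let $T_n$ be stable and $\varepsilon>0$. There is $h\in\mathbb N$ with the following property. For all large $n$ and all $1\le m\le n$, $1\le q\le p$, there is a randomized estimator $\hat T_n$, based on the miniature alone, such that*
$$\sup\mathbb E|\hat T_n-T_n|\le\varepsilon+\frac1{\sqrt n}\exp^{(h)}\Big(\frac nm+\frac pq\Big).$$

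The natural attempt is to replace each $f_t$ by a polynomial and to estimate the result without bias. It fails because (A1) controls only the mean square of $z^t$, and a polynomial is dominated by the few large coordinates. The proof in Appendix B has three ingredients instead.

1. We measure a random vector by the operator norm of the matrix of its responses to resampling single indices. This quantity remains bounded under multiplication by $A$ and under smooth coordinatewise maps. It gives sub-Gaussian errors in every coordinate, however large the means are.

2. We remove the bias of a nonlinear map by expanding it around a pilot estimate and evaluating the multilinear terms at independent replicates. This device comes from functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023).

3. Pilot and replicates must have exactly the same mean, because $A$ can turn a small discrepancy into a large one in some coordinates. Yet the replicates must use far sparser samples than the pilot. We therefore estimate each estimator again from a sparser sample, indefinitely, and sum the corrections in the manner of Mittag-Leffler. This produces one target that has exactly unbiased estimators at all sampling rates.

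### 4.2. The size of the miniature

The tower of exponentials cannot be avoided.

**Theorem 4.2 (Lower bound).** *For every $k\in\mathbb N$ there is $\varepsilon_k>0$ such that the following holds for all large $n$. Every randomized procedure $\hat Q_n$ that reads at most $n/\log^{(k)}n$ complete observations $(Y_i,y_i)$, possibly chosen adaptively, satisfies*
$$\sup\mathbb E|\hat Q_n-Q_n|\ge\varepsilon_k .$$

The proof, in Appendix C, encodes $L$ bits into $O(L)$ bits of which any $\sqrt L$ reveal nothing. One step of (3.1) nevertheless decodes almost all of the original bits. An observer who sees a fraction $\rho$ of the code bits gains access to a fraction of at most about $\exp(-\rho^{-1/2})$ of the original ones. We iterate this code and embed its decoder in (3.3).

**Corollary 4.3.** *Let $q=\lfloor mp/n\rfloor$. The following are equivalent.*

- *(a) Every stable statistic has an estimator based on the miniature with $\sup\mathbb E|\hat T_n-T_n|\to0$.*
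- *(b) The statistic $Q_n$ has such an estimator.*
- *(c) Condition (1.1) holds.*

*Proof.* Under (c), the second term in Theorem 4.1 tends to zero for every $h$. Letting $\varepsilon$ decrease slowly gives (a). By Example 3.3, (a) implies (b). If (c) fails for some $k$, then $m\le n/\log^{(k+1)}n$ along a subsequence, and Theorem 4.2 excludes (b). ∎

**Remark 4.4 (Kernel matrices).** The construction in Appendix B uses only $\|A\|\le1$. It therefore applies to programs for any square matrix of bounded norm, observed through a random principal submatrix.

**Remark 4.5 (Computation).** All maps in the construction are Lipschitz for $\|\cdot\|_{\rm av}$. One may thus truncate the series of corrections and replace conditional expectations by Monte Carlo averages. For fixed accuracy and sampling fractions, the number of multiplications by the miniature then does not depend on $n$. The constants are far too large for practical use.

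## 5. An application to penalized M-estimation

Let $(Y_i,y_i)$, $i\ge0$, be independent with a common law, which may depend on $n$. Neither the dependence between coordinates nor the relation between $y_i$ and $Y_i$ is specified. In (3.2), let the loss depend on the mark only through $y_i$, and let $\operatorname{pen}$ be $\lambda$-strongly convex. Denote the minimizers of $F$ and $\mathbb EF$ by $\hat\beta$ and $\beta^*$.

The regression coefficients are $\hat\beta/\sqrt n$, so $\hat\beta_j-\beta_j^*$ is an estimation error on the usual $\sqrt n$ scale. Standard resampling schemes misjudge such errors (El Karoui and Purdom, 2018; Clarté et al., 2024).

**Theorem 5.1.** *Suppose that $\mathbb E\|Y_1\|^2\le p$ and that (A1) holds with probability tending to one. Let $n/m+p/q=o(\log^{(k)}n)$ for every $k$. Then, for every bounded Lipschitz $\psi:\mathbb R^2\to\mathbb R$, the quantities*
$$\theta_n=\frac1p\sum_{j=1}^p\mathbb E\,\psi(\hat\beta_j,\beta_j^*),\qquad\theta_n'=\mathbb E\,\psi\big(y_0,n^{-1/2}Y_0^\top\hat\beta\big)$$
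*can be estimated consistently from $m$ observations recorded on $q$ uniformly drawn coordinates.*

For $m=n$ and $q=p$, this gives the sampling distribution of the error at a random coordinate, including its bias and any atoms caused by a nonsmooth penalty. For $m=n/\kappa$ with any fixed $\kappa>1$, a pilot study predicts the test error of a study that is $\kappa$ times as large. The larger study may even use variables that the pilot study never measured. The proof is in Appendix D.

## 6. Conclusion

A uniformly drawn miniature determines every stable statistic of an arbitrary data matrix with bounded sample covariance, exactly in the range (1.1). Below this range, assumptions on the data or on the statistic are indispensable. Two problems remain open.

(i) Our lower bound uses a fixed, highly structured design. It would be useful to know which mild conditions on independent rows permit miniatures of size $n^{1-\delta}$ for nonlinear statistics.

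(ii) Theorem 4.1 recovers normalized statistics up to $o(1)$. It does not describe their smaller fluctuations, which Dette and Rohde (2024) reproduce for linear spectral statistics under their condition.

## Appendix A: Random fields

In Appendices A and B, an *instance* is a pair $(A,\xi)$ with $N$ arbitrary, $A\in\mathbb R^{N\times N}$, $\|A\|\le1$ and $\xi\in\Xi^N$.

Each index $i$ carries a random *label* $\omega_i=(\omega_i^1,\omega_i^2,\dots)$, generated by the statistician. All $\omega_i^j$ are independent and take finitely many values, with a law depending only on $j$. The first $j$ components of all labels generate $\mathcal F_j$.

A *field* $X$ is a measurable rule that assigns a vector in $\mathbb R^N$ to each instance and configuration of labels, using finitely many components. For two configurations $\omega,\omega'$, let $\nabla X$ be the $N\times N$ matrix whose $a$th column is the change of $X(\omega)$ when $\omega_a$ alone is replaced by $\omega_a'$. Put
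$$[X]=\sup\|\nabla X\|,\qquad\|X\|_*=[X]+\sup\max_i|X_i|,$$
with suprema over all instances and configurations. Neither quantity increases under $\mathbb E(\cdot\mid\mathcal F_j)$: let $\omega$ and $\omega'$ agree in the later components, and average over these.

For a set $E$ of label values, $X$ is *$E$-local* if $X_i$ depends on the instance only through its restriction to $\{a:\omega_a\in E\}\cup\{i\}$.

Functions $g(\xi,w)$ act on tuples of fields coordinatewise, so $g(W)_i=g(\xi_i,W_i)$. Derivatives refer to $w$, and $\|g\|_{C^r}$ is the supremum of the absolute values of all partial derivatives of order $0,\dots,r$.

Finally, fix an even Schwartz probability density $\phi$ whose characteristic function $\hat\phi$ vanishes outside $[-1,1]$. The normalized square of the Fourier transform of a smooth even bump on $[-\frac12,\frac12]$ will do.

**Lemma A.1.**

*(a) If $[X]\le K$ and $\|u\|=1$, then*
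$$\mathbb P\big(|u^\top X-\mathbb E(u^\top X\mid\mathcal F_j)|>t\mid\mathcal F_j\big)\le2e^{-t^2/(2K^2)} .$$

*(b) If each $\delta_i\in[0,b]$ is a function of $\omega_i$, then $[\delta\circ X]\le b\|X\|_*$.*

*Proof.* We use Theorem 6.7 of Boucheron, Lugosi and Massart (2013). It states that if $Z$ is a function of independent variables, $Z_a$ is its infimum over the $a$th variable, and $\sum_a(Z-Z_a)^2\le v$, then $\mathbb P(Z-\mathbb EZ>t)\le e^{-t^2/(2v)}$.

Take $Z=\pm u^\top X$ with the first $j$ components fixed. If each $\omega_a'$ is chosen as a minimizer, the sum equals $\|u^\top\nabla X\|^2\le K^2$. This proves (a).

For (b), the matrix $\nabla(\delta\circ X)-\operatorname{diag}(\delta)\nabla X$ is diagonal, with entries bounded by $b\sup\max_i|X_i|$. ∎

**Lemma A.2.** *Let $W=(W^1,\dots,W^d)$ be fields with $[W^r]\le K$, and let $\psi$ be twice continuously differentiable. Put*
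$$\Psi_i=\sup\big\{|\partial^\alpha\psi(\xi_i,w)|:\ |\alpha|\le2,\ \|w-W_i\|_\infty\le K\big\}.$$
*If $\mathbb E(\Psi_i^2\mid\mathcal F_j)\le\eta^2$ for all $i$, instances and configurations, then*
$$\|\mathbb E(\psi(W)\mid\mathcal F_j)\|_*\le\eta(1+dK)^2 .$$

*Proof.* Put $B^r=\nabla W^r$. Its entries, and the Euclidean norms of its rows and columns, are at most $K$. Taylor's formula gives
$$\nabla\psi(W)=\sum_r\operatorname{diag}\big(\partial_r\psi(W)\big)B^r+\operatorname{diag}(\Psi)S,\qquad|S_{ia}|\le\frac d2\sum_r(B^r_{ia})^2 .$$
All absolute row and column sums of $S$ are at most $d^2K^2/2$, so $\|S\|\le d^2K^2/2$. For every deterministic $u$, therefore,
$$\|u^\top\nabla\psi(W)\|\le(dK+d^2K^2/2)\,\|\Psi\circ u\| .$$
Let $\omega$ and $\omega'$ agree beyond component $j$, and average over these components. Since $\mathbb E(\|\Psi\circ u\|\mid\mathcal F_j)\le\eta\|u\|$, the seminorm of $\mathbb E(\psi(W)\mid\mathcal F_j)$ is at most $\eta(dK+d^2K^2/2)$. Its coordinates are bounded by $\eta$. ∎

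## Appendix B: Proof of Theorem 4.1

### B.1. Thinning martingales

A *thinning martingale* consists of a law for the labels, fields $X^0,X^1,\dots$, and sets of label values $E_0\supset E_1\supset\cdots$ with the following properties.

- **(M1)** $X^j$ and $E_j$ involve only the first $j$ components, and $\mathbb E(X^{j+1}\mid\mathcal F_j)=X^j$.
- **(M2)** $X^j$ is $E_j$-local, and $\mathbb P(\omega_1\in E_j)\le2^{-j}$.
- **(M3)** There is $h$ such that $[X^j]\le\exp^{(h)}(j)$ for all $j$.

It is *bounded* if (M3) holds with $\|X^j\|_*$ in place of $[X^j]$. Its *start* $X^0$ is a nonrandom function of the instance.

By grouping label components, we may skip or repeat terms. In particular, a bound $C2^{-j}$ in (M2) is sufficient. Finitely many thinning martingales can thus be combined into a tuple-valued one: give them independent labels and take the unions of their sets.

### B.2. Multiplication by the matrix

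**Lemma B.1.** *If $x$ starts a bounded thinning martingale $(X^j)$, then $Ax$ starts a thinning martingale.*

*Proof.* Add an independent fair bit $b_i^j\in\{0,1\}$ to each label component, and put
$$\delta_i^j=2^jb_i^1\cdots b_i^j,\qquad Z^j=A(\delta^j\circ X^j). \tag{B.1}$$
The martingales $\delta^j$ and $X^j$ are independent, so $Z^j$ is a martingale with start $Ax$. It is local for the decreasing sets $E_j\cup\{\delta^j\ne0\}$, which have probability at most $2^{1-j}$. By Lemma A.1(b), $[Z^j]\le2^j\|X^j\|_*$. ∎

### B.3. Nonlinear maps

**Lemma B.2.** *Let the tuple $z$ start a thinning martingale $(Z^j)$, let $\|f\|_{C^3}<\infty$, and let $0<\varepsilon<1$. There is a bounded thinning martingale whose start $\tilde x$ satisfies $\max_i|\tilde x_i-f(\xi_i,z_i)|\le\varepsilon$ for all instances.*

*Proof.* Let $h$ be the constant in (M3) for the scalar fields of $(Z^j)$. In this proof, $C$ denotes absolute constants.

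*Step 1: generations.* We build new labels, with filtration $(\mathcal G_l)$. A *copy of length $j$* is $Z^j$ evaluated at $j$ independent variables contained in each new label, which have the laws of the first $j$ old components. It is local for the corresponding version of $E_j$.

To *continue* a copy to length $J\ge j$ means to append $J-j$ fresh variables and to evaluate $Z^J$. By (M1)–(M3), the continuation has three properties:

- Its conditional mean is the original copy.
- Its set is contained in that of the original copy and has probability at most $2^{-J}$.
- Its seminorms are at most $\exp^{(h)}(J)$.

Generation $l$ consists of a $\mathcal G_l$-measurable tuple $W^l$ of copies, the union $E_l'$ of their sets, a function $g_l$, and a number $M_l$. This number bounds $\|g_l\|_{C^3}$, the number of scalar fields in $W^l$, and the lengths of the copies. Start with $W^0=z$, $g_0=f$ and a sufficiently large $M_0\ge2/\varepsilon$.

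We shall construct generation $l+1$ from continuations of generation $l$, so that $E'_{l+1}\subset E_l'$. Writing
$$e_l=\mathbb E\big(g_{l+1}(W^{l+1})\mid\mathcal G_l\big)-g_l(W^l),$$
we shall achieve
$$\mathbb P(\omega_1\in E_{l+1}')\le2^{-M_l},\qquad\|e_l\|_*\le1/M_l,\qquad M_{l+1}=\exp^{(h')}(M_l), \tag{B.2}$$
where $h'\ge1$ depends only on $h$.

*Step 2: the next generation.* Drop the index $l$ from $W$, $g$ and $M$. The parameters $L$, $k$, $T\ge2$ will be chosen in this order.

Let $U$ continue all copies in $W$ to length $J=\lceil2M\rceil+1$. Let $V^1,\dots,V^k$ continue them to length $J+k$. All these continuations use separate fresh variables. Put $W^{l+1}=(U,V^1,\dots,V^k)$. The union of the sets has probability at most
$$M2^{-J}+kM2^{-J-k}\le2^{-M}.$$
The fields in $W$ and $U$ have seminorm at most $K=\exp^{(h)}(J)$, which does not depend on $k$. All fields in $W^{l+1}$ have seminorm at most $K'=\exp^{(h)}(J+k)$.

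Let $\bar g$ be the convolution of $g$ with $L\phi(L\,\cdot)$ in each variable. Bernstein's inequality for bounded band-limited functions and the mean value theorem give
$$|\partial^\alpha\bar g|\le ML^{|\alpha|}\ \text{ for all }\alpha,\qquad\|\bar g-g\|_{C^2}\le CM^2/L. \tag{B.3}$$

Fix a smooth $\chi$ with bounded derivatives such that $\chi(x)=x$ on $[-1,1]$ and $|\chi(x)|\le\min(|x|,2)$. Let $\chi_T=T\chi(\cdot/T)$ act coordinatewise, and define
$$g_{l+1}(u,v^1,\dots,v^k)=\sum_{s=0}^k\frac1{s!}D^s\bar g(u)\big[\chi_T(v^1-u),\dots,\chi_T(v^s-u)\big].$$
Let $g^\circ$ be the same expression without $\chi_T$, and put $P(u,w)=g^\circ(u,w,\dots,w)$.

Given $\mathcal G_l$ and $U$, the $V^s$ are independent with mean $W$. By multilinearity, $g^\circ(W^{l+1})$ then has conditional mean $P(U,W)$. Hence
$$e_l=(\bar g-g)(W)+\mathbb E\big(P(U,W)-\bar g(W)\mid\mathcal G_l\big)+\mathbb E\big((g_{l+1}-g^\circ)(W^{l+1})\mid\mathcal G_l\big).$$

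*Step 3: the three errors.* We use Lemma A.2 to make each term at most $1/(3M)$ in $\|\cdot\|_*$.

For the first term, (B.3) shows that $L=CM^3(1+MK)^2$ suffices.

For the second term, $\bar g(w)-P(u,w)$ is the tail of the Taylor series of $\bar g$ at $u$. By (B.3), its partial derivatives of order at most two in $(u,w)$ are bounded by
$$4ML^2\sum_{s\ge k-1}\frac{(L\|w-u\|_1)^s}{s!}\le8ML^2\,2^{-k}e^{2L\|w-u\|_1}.$$
Thus
$$\Psi_i\le8ML^2\,2^{-k}\exp\big(2L\|U_i-W_i\|_1+4LMK\big).$$
By Lemma A.1(a), the at most $M$ coordinates of $U_i-W_i$ are conditionally centered and sub-Gaussian with parameter $K$. Hölder's inequality yields
$$\mathbb E(\Psi_i^2\mid\mathcal G_l)^{1/2}\le2^{-k}\exp\big(C(LMK)^2\big).$$
So $k=\lceil C(LMK)^2\rceil$ suffices, with a larger $C$.

For the third term, let $\Delta=\max_s\|v^s-u\|_\infty$ and $\Gamma=C(k+1)^4M^{k+1}L^{k+3}$. By the product rule, all partial derivatives of order at most three of $g_{l+1}$ and $g^\circ$ are bounded by $\Gamma(1+\Delta)^k$, whatever the value of $T$. The two functions agree where $\Delta<T$. With $\Delta_i=\max_s\|V_i^s-U_i\|_\infty$, this gives
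$$\Psi_i\le2\Gamma(1+\Delta_i+2K')^{k+1}/T .$$
The variable $\Delta_i$ is the largest absolute value of at most $kM$ conditionally centered sub-Gaussian variables with parameter $2K'$. Therefore
$$\mathbb E(\Psi_i^2\mid\mathcal G_l)^{1/2}\le\Gamma M(CkK')^{k+1}/T,$$
and $T=3\Gamma M^2(CkK')^{k+1}(1+(k+1)MK')^2$ suffices.

Finally, $\|g_{l+1}\|_{C^3}\le\Gamma(1+2T)^k$. All parameters arise from $M$ by a fixed number of arithmetic operations, powers and applications of $\exp^{(h)}$. They are therefore bounded by $\exp^{(h')}(M)$ for some $h'$ depending only on $h$. This proves (B.2).

*Step 4: summing the corrections.* Since $M_{l+1}\ge2M_l$, we have $\sum_l\|e_l\|_*\le2/M_0\le\varepsilon$. Define
$$\tilde X^l=g_l(W^l)+\sum_{s\ge l}\mathbb E(e_s\mid\mathcal G_l).$$
The series converges in $\|\cdot\|_*$. By the definition of $e_l$, the sequence $(\tilde X^l)$ is exactly a martingale. Its start is within $\varepsilon$ of $f(z)$ in every coordinate.

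The sets $E_s'$ decrease, and $E_l'$ involves only the first $l$ components. Every term of $\tilde X^l$ is thus $E_l'$-local. Moreover, Lemma A.2 gives
$$\|\tilde X^l\|_*\le M_l\big(1+M_l\exp^{(h)}(M_l)\big)^2+1 .$$

It remains to reindex. Put $l(0)=0$, and for $j\ge1$ let $l(j)$ be the least $l\ge1$ with $M_{l-1}\ge j$. By (B.2), $E'_{l(j)}$ has probability at most $2^{-j}$. Either $l(j)=1$ or $M_{l(j)-2}<j$, so
$$M_{l(j)}\le\exp^{(2h')}\big(\max(j,M_0)\big).$$
Hence $(\tilde X^{l(j)})_{j\ge0}$ is a bounded thinning martingale. ∎

### B.4. Construction of the estimator

By Definition 3.1, it suffices to treat the output of a program. We generate the auxiliary signs ourselves and condition on them.

Fix $\eta>0$. By mollification, each $f_t$ is uniformly within $\eta$ of a function with finite $C^3$ norm. The field $\tilde x^0=x^0$ starts a constant bounded thinning martingale, with $E_j=\emptyset$ for $j\ge1$. Apply Lemmas B.1 and B.2 alternately. We obtain starts $\tilde x^t$ of bounded thinning martingales such that
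$$\tilde z^{t+1}=A\tilde x^t,\qquad\max_i\big|\tilde x_i^t-f_t(\xi_i,\tilde z_i^1,\dots,\tilde z_i^t)\big|\le2\eta .$$
Because $\|A\|\le1$,
$$\|\tilde x^t-x^t\|_{\rm av}\le2\eta+C\sum_{s<t}\|\tilde x^s-x^s\|_{\rm av},$$
where $C$ depends only on the program. Choose $\eta$ so small that $\|\tilde x^D-x^D\|_{\rm av}\le\varepsilon$.

Let $(X^j)$ be the martingale with start $\tilde x^D$. Put $r=n/m+p/q$, and let $j$ be the least integer with $2^j\ge4r$. With independent weights $\delta^j$ as in (B.1), define
$$\hat T=\frac1N\sum_{i=1}^N\delta_i^jX_i^j .$$
Its mean $N^{-1}\sum_i\tilde x_i^D$ is within $\varepsilon$ of the output of the program. By Lemma A.1, its standard deviation is at most $2^{j+1}\|X^j\|_*/\sqrt N$.

The estimator uses the data only on the indices $i$ with $\omega_i\in E_j$ or $\delta_i^j\ne0$. These are selected independently, with a common probability of at most $1/(2r)$. By Chebyshev's inequality, they comprise at most $m$ rows and $q$ columns, except with probability $2/m+2/q$.

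If they do, enlarge them at random to exactly $m$ rows and $q$ columns. Otherwise, draw a fresh miniature and output zero. By symmetry, the resulting miniature is uniformly distributed. The joint law of its index sets and the labels does not involve the data, so the labels can also be generated after the miniature has been drawn.

The output of the program is bounded, so the exceptional event contributes $O(r/n)$ to the risk. The theorem now follows from (M3), after increasing $h$. ∎

## Appendix C: Proof of Theorem 4.2

### C.1. A code with a Lipschitz decoder

The code below is a packed secret sharing scheme in the sense of Franklin and Yung (1992). The link between such schemes and simple decoders appears in Bogdanov et al. (2016), and the use of a Hadamard transform recalls Aaronson and Ambainis (2018).

We start from a classical construction of distinct laws whose characteristic functions agree near zero (Feller, 1971). Let $\pi_+$ give mass $2\phi(a)$ to each even integer $a$, and let $\pi_-$ give mass $2\phi(a)$ to each odd integer $a$. Poisson summation yields
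$$\sum_a\pi_\pm(a)e^{ita}=\sum_{r\in\mathbb Z}(\pm1)^r\hat\phi(t+\pi r)=\hat\phi(t)\qquad\text{for }|t|\le1. \tag{C.1}$$
In particular, $\pi_\pm$ are symmetric probability distributions with finite moments of all orders.

Let $L$ be a power of two, and let $H$ be a symmetric orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$. Let $B\in\mathbb N$ and $R=B^6$.

To *encode* $s\in\{\pm1\}^L$, draw independent $\vartheta_j\sim\pi_{s_j}$ and put $u=H\vartheta$. Then draw conditionally independent signs $b_{a,r}$, $a\le L$, $r\le R$, with means $\sin(u_a/B)$. These $RL$ signs are the *shares*.

To *decode*, put $\bar b_a=R^{-1}\sum_rb_{a,r}$ and
$$\operatorname{dec}(b)=\sigma(BH\bar b).$$
Here $\sigma$ interpolates the values $(-1)^a$ linearly between the integers $|a|\le B$, and is constant on either side of $[-B,B]$.

**Lemma C.1.**

*(a) The joint law of any set of at most $\sqrt L$ shares does not depend on $s$.*

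*(b) The decoder is $2B$-Lipschitz for $\|\cdot\|_{\rm av}$, and $\mathbb E\|\operatorname{dec}(b)-s\|_{\rm av}\le C_0B^{-2}$ with an absolute constant $C_0$.*

*Proof.* (a) The law is determined by the expected products over subsets $I$ of these shares. Such an expectation equals $\mathbb E\prod_{(a,r)\in I}\sin(u_a/B)$. Expanding the sines gives a fixed linear combination of terms
$$\prod_j\mathbb Ee^{it_j\vartheta_j},\qquad|t_j|\le\frac{|I|}{B\sqrt L}\le1 .$$
By (C.1), these do not depend on $s$.

(b) The first claim holds because $H$ is orthogonal and $\sigma$ is $2$-Lipschitz. By Rosenthal's inequality, $\mathbb Eu_a^6\le C$. Since $|B\sin(u/B)-u|\le|u|^3/(6B^2)$,
$$\mathbb E\|BH\bar b-\vartheta\|_{\rm av}^2=\mathbb E\|B\bar b-u\|_{\rm av}^2\le\frac{B^2}R+\frac C{B^4}.$$
Finally, $\sigma(\vartheta_j)=s_j$ unless $|\vartheta_j|>B$, which has probability at most $CB^{-4}$. ∎

### C.2. Iterating the code

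We form a product code with rapidly growing block lengths, in the spirit of Elias (1954). Put $D=k+1$. Choose $B_D,B_{D-1},\dots,B_1$, in this order and independently of $n$, so that
$$\sum_{l=1}^DC_0B_l^{-2}\prod_{a>l}2B_a\le\frac14 .$$
Put $R_l=B_l^6$ and $\lambda_l=\log^{(D+1-l)}n$. Then $\lambda_{l+1}=e^{\lambda_l}$ and $\lambda_{D+1}=n$. Let $L_l$ be the power of two in $[\lambda_l^3,2\lambda_l^3)$.

Draw a fair sign $s$. Let $s^D$ be the array of shape $n_1\times L_1\times\dots\times L_D$ all of whose $n_0=n_1L_1\cdots L_D$ entries equal $s$. Its axes are numbered $0,\dots,D$, and $n_1$ is chosen in Section C.3.

Obtain $s^{l-1}$ from $s^l$ by encoding each line parallel to axis $l$ independently, with parameter $B_l$. This lengthens axis $l$ by the factor $R_l$. Let $x$ be the result of applying the $D$ decoders in turn to $s^0$. Lemma C.1(b) and the choice of the $B_l$ give
$$\mathbb E\|x-s^D\|_{\rm av}\le1/4. \tag{C.2}$$

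Now *expose* each position of $s^0$ with probability $\rho_0=\lambda_1^{-4}$, independently of everything else. Recursively, call all positions of a line of $s^l$ parallel to axis $l$ exposed if more than $\sqrt{L_l}$ of its shares are exposed. Let $\rho_l$ be the probability that a given position of $s^l$ is exposed.

Whether a position of $s^{l-1}$ is exposed depends only on positions of $s^0$ that agree with it along the axes $l,\dots,D$. The shares of one line differ along axis $l$, so they are exposed independently. If $\rho_{l-1}\le\lambda_l^{-4}$ and $n$ is large, a union bound gives
$$\rho_l\le(R_lL_l\rho_{l-1})^{\sqrt{L_l}}\le e^{-\lambda_l^{3/2}}\le\lambda_{l+1}^{-4}.$$
Thus $\rho_D\le n^{-4}$. For $n_0\le n$, the event $\mathcal H$ that no position of $s^D$ is exposed has probability tending to one.

**Lemma C.2.** *Conditionally on any exposure pattern in $\mathcal H$, the exposed entries of $s^0$ are independent of $s$.*

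*Proof.* Given $s^l,\dots,s^D$, the lines of $s^l$ are encoded independently. By Lemma C.1(a), the exposed shares of an unexposed line have a fixed law. All entries of an exposed line are themselves exposed. The conditional law of the exposed entries of $s^{l-1}$ therefore depends only on the exposed entries of $s^l$. There are none for $l=D$, and the claim follows by downward induction. ∎

### C.3. Embedding the decoder in a regression problem

From now on, constants depend only on $k$ and $c$. Write $\operatorname{clip}=\operatorname{clip}_1$. We have
$$\sigma(z)=(-1)^B+\sum_{a=-B}^{B-1}(-1)^{a+1}\big(1+\operatorname{clip}(2z-2a-1)\big).$$
Since also $|\sigma|\le1$, the complete decoder can be written as
$$v^0=s^0,\qquad v^t=\operatorname{clip}(W_tv^{t-1}+c_t)\quad(1\le t\le T=2D),\qquad x=v^T .$$
Here $W_t$ and $c_t$ are deterministic, $\|W_t\|+\|c_t\|_\infty\le C$, and every $v^t$ has between $n_0$ and $Cn_0$ coordinates.

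Let $0<\gamma<1$. For $\beta=(\beta^0,\dots,\beta^T)$ with coordinates in $[-1,1]$, put
$$F_\pm(\beta)=\frac\kappa n\Big\{\|\beta^0-s^0\|_1+\sum_{t=1}^T\gamma^t\|\beta^t-W_t\beta^{t-1}-c_t\|_1+\gamma^{T+1}\|\beta^T\mp\mathbf 1\|_1\Big\}.$$
For a small constant $\kappa$, these are objectives of the form (3.3), with $\|G\|\le1$ and $|y_i|\le1$. Choose $n_1$ as large as possible subject to using at most $n$ rows and $p$ columns, and pad with zeros. Since $L_1\cdots L_D=o(n)$, we have $n_0\ge n/C$. Denote the two minima by $Q_\pm$.

Let $\beta$ minimize $F_+$ or $F_-$. Put $w^0=s^0$ and $w^t=\operatorname{clip}(W_t\beta^{t-1}+c_t)$. For $|b|\le1$ and real $z$,
$$|b-z|=|b-\operatorname{clip}z|+|\operatorname{clip}z-z| .$$
Replacing $\beta^t$ by $w^t$ thus lowers the $t$th term in braces by exactly $\gamma^t\|\beta^t-w^t\|_1$. It raises the next term by at most $C\gamma^{t+1}n_0$ and changes no other term. By minimality, $\|\beta^t-w^t\|_1\le C\gamma n_0$.

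All coordinates are bounded, so $\|\beta^t-w^t\|_{\rm av}\le C\sqrt\gamma$. Induction on $t$ gives $\|\beta^T-x\|_{\rm av}\le C\sqrt\gamma$. Fix $\gamma$ so that this is at most $1/4$.

Put $a_n=2\kappa\gamma^{T+1}n_0/n$, which is bounded away from zero. The difference $F_-(\beta)-F_+(\beta)$ equals $a_n$ times the average of $\beta^T$. Moreover, $Q_--Q_+$ lies between the values of this difference at the two minimizers. With (C.2), we obtain
$$\mathbb E|Q_--Q_+-a_ns|\le a_n/2. \tag{C.3}$$

### C.4. The testing argument

Suppose that a procedure reads $m\le n/\log^{(k)}n$ rows and has maximal risk $\varepsilon$. Apply it after a uniformly random permutation of the rows. Each new row it requests is then uniform among the unread ones, so the procedure can be simulated from a uniform sample of $m$ rows.

Expose every row independently with probability $\rho_0$. For the rows with responses $\kappa s^0$, use the exposure of Section C.2. Since $m\le ne^{-\lambda_1}\le\rho_0n/2$ for large $n$, at least $m$ rows are exposed with probability tending to one. On this event, simulate the procedure for both data sets from the exposed rows. Otherwise use an arbitrary uniform sample. By (C.3), the two estimates satisfy
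$$\mathbb E|\hat Q_--\hat Q_+-a_ns|\le a_n/2+2\varepsilon .$$

Apart from the responses $\kappa s^0$, both data sets are deterministic. By Lemma C.2, $\hat Q_--\hat Q_+$ is therefore independent of $s$, given any exposure pattern in a set of probability $1-o(1)$. Since $\mathbb E|z-a_ns|\ge a_n$ for every real $z$, the left-hand side is at least $a_n(1-o(1))$. Thus $\varepsilon\ge a_n/5$ for large $n$. ∎

## Appendix D: Proof of Theorem 5.1

We may assume $m\le n/2$. Fix $B\in\mathbb N$ and consider a hypothetical sample of $(B+1)n$ observations, marked as a first group of size $n$ and a second group of size $Bn$. Its sample covariance matrix is an average of $B+1$ copies of $\widehat\Sigma_n$, so it satisfies (A1) with probability tending to one.

Let $\hat\beta$ be the fit to the first group. Let $\tilde\beta$ minimize
$$\frac1B\sum_{i\in\text{group }2}\ell\big(y_i,n^{-1/2}Y_i^\top\beta\big)+\sum_j\operatorname{pen}(\beta_j) \tag{D.1}$$
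over $[-R,R]^p$.

Subdifferentiation and expectation commute for integrable finite convex functions (Rockafellar and Wets, 1982). Hence there are measurable subgradients $\ell_i'$ of the loss at $n^{-1/2}Y_i^\top\beta^*$ with the following property. For
$$g=B^{-1}n^{-1/2}\sum_{i\in\text{group }2}\ell_i'Y_i,$$
the vector $-\mathbb Eg$ is a subgradient of the constrained penalty at $\beta^*$. Then $g-\mathbb Eg$ is a subgradient of (D.1) at $\beta^*$, and strong convexity gives
$$\mathbb E\|\tilde\beta-\beta^*\|^2\le\lambda^{-2}\,\mathbb E\|g-\mathbb Eg\|^2\le\frac{\Lambda^2p}{\lambda^2B}.$$

Consequently, $T=p^{-1}\sum_j\psi(\hat\beta_j,\tilde\beta_j)$ satisfies $|\mathbb ET-\theta_n|=O(B^{-1/2})$. The average $T'$ of $\psi(y_i,n^{-1/2}Y_i^\top\hat\beta)$ over the second group satisfies $\mathbb ET'=\theta_n'$. Both statistics are bounded, and stable by Example 3.3. We treat $T$; the argument for $T'$ is identical.

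Take the estimator of Theorem 4.1 and clip it at $\sup|\psi|$. Set it to zero if the miniature is incompatible with (A1). As $T$ is invariant under permutations of the marked rows, we may permute them at random first, so that the estimator does not use their positions. It can then be computed from the $m$ given observations by drawing their group marks from the hypergeometric law.

Draw two miniatures with disjoint rows, choosing their group counts and their columns independently. This is possible because $2m\le n$, and each miniature is uniformly distributed. The resulting estimates $\hat T_1,\hat T_2$ are independent and identically distributed, and $\mathbb E|\hat T_a-T|\le\varepsilon+o(1)$ for $a=1,2$. Jensen's inequality gives
$$\mathbb E|\hat T_1-\mathbb ET|\le\mathbb E|\hat T_1-\hat T_2|+\mathbb E|\hat T_2-T|\le3\varepsilon+o(1).$$
Letting $\varepsilon\to0$ and $B\to\infty$ sufficiently slowly completes the proof. ∎
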